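# Worst-Case Tails of Cross-Backbone LoRA Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapters trained on different backbones are nearly orthogonal, which lets their weights serve as evidence of origin. The strength of this evidence depends on how often a large cosine occurs by chance. Kawamoto, Watanabe, and Kera bound this probability by Chebyshev's inequality in a model of random attention-head orientations. Under the same assumptions, we determine the worst-case probability, given the variance and the largest row overlap, at every threshold and up to an absolute constant factor. The answer interpolates between tails of a symmetrized Poisson law. The result holds for arbitrary sums of randomly signed and permuted matrix entries, where earlier inequalities lose constants in the exponent. We also show that residual-stream symmetry divides the second-moment bound by the model width minus one when either adapter has centered rows. We determine the worst-case tail in that setting as well.

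## 1. Introduction

A model owner who checks a library of low-rank adaptation (LoRA) updates [3] against a reference makes many comparisons. Each comparison therefore needs a very small false-match probability. Sums of adapters from several backbones [2] raise the same issue, because all cross terms must be small at once.

Kawamoto, Watanabe, and Kera [1] derive near-orthogonality from attention symmetries. Their main theorem shows that the cross-backbone cosine $C$ satisfies

$$
\mathbb E C=0,\qquad \mathbb E C^2\le\kappa,\qquad \mathbb P(|C|\ge\epsilon)\le\kappa/\epsilon^2, \tag{1}
$$

where $\kappa$ depends on head widths and block energies. In their equal-energy ViT-B/16 example, (1) allows a cosine of $0.1$ about once in 200 comparisons. How large can this probability really be?

Our approach is to round every row overlap to zero or to the largest permitted size. The cosine then becomes a random walk whose length counts the marked entries hit by random permutations. These hits are dependent. We show that, within each block, their far upper tail is nevertheless bounded pointwise by a constant multiple of a Poisson law.

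We contribute two results:

- Upper and lower bounds on the worst-case tail that match up to an absolute factor at every threshold, under the assumptions of [1] (Theorem 1).
- An exact second moment and matching tail bounds when the residual coordinates are also randomly oriented (Theorem 2).

## 2. Related Work

**Orthogonality and provenance.** The orientation model, the representation (4) below, and its exact variance come from [1]. Zhu et al. [4] use invariant initialization and equivariant training to construct exact permutation tests of model independence. Our justification of residual orientations uses the same principle.

**Permuted sums.** Chatterjee [5] and Albert [6] prove Bernstein-type inequalities for permuted sums. Polaczyk [7] proves a Bennett-type inequality that captures Gaussian and Poisson behavior up to constants in the exponent. For one signed rank-one block with variance $\sigma^2$ and entries bounded by $\mu$, Chiclana [8, Theorem 3.1] bounds the log moment generating function by $3\lambda^2\sigma^2/2$ for $|\lambda|\le1/\mu$. A constant in the exponent costs an unbounded factor in probability. Even the optimal Chernoff bound loses an unbounded factor. Theorem 1 removes both losses.

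**Constant-factor comparisons.** Bentkus [9] and Bentkus, Kalosha, and van Zuijlen [10] obtain such comparisons for independent sums and martingales. Applied to whole blocks, these results involve the range of a block, which can exceed the largest row overlap by a factor equal to the head width. We borrow truncated-power test functions from Eaton [11] and Pinelis [12]. We also borrow the recovery of a missing factor through exponential tilting, as in Talagrand [13]. The new steps are the local bounds for dependent hit counts (Lemmas 2 and 3) and the test function for noninteger thresholds (Lemma 4).

## 3. Geometry of LoRA Updates

We first recall the orientation model, then determine its worst-case tail, and finally add the residual symmetry.

**Notation.** The letters $K$ and $c$ denote positive absolute constants that may change between occurrences. Let $Y_\theta$ be the difference of two independent Poisson variables of mean $\theta/2$, and put $T_\theta(k)=\mathbb P(|Y_\theta|\ge k)$. Write any $x>0$ as $x=k-1+f$, with $k=\lceil x\rceil$ and $0<f\le1$. Define

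$$
H_\theta(x)=\min\Bigl\{T_\theta(k-1),\ \frac{T_\theta(k)}{f^2}\Bigr\}, \tag{2}
$$

$$
I_\theta(x)=x\operatorname{arsinh}(x/\theta)-\sqrt{\theta^2+x^2}+\theta. \tag{3}
$$

At positive integers, $H_\theta(k)=T_\theta(k)$.

### 3.1. Attention symmetries and permuted sums

Let $\tau_i\ne0$ collect the effective query and value updates of backbone $i$. Split these updates into row blocks $b$, one for each head and module, with $d_b$ rows. Let $X_{i,b}$ be block $b$ of $\tau_i/\|\tau_i\|_2$ in reference coordinates. Its energy is $w_{i,b}=\|X_{i,b}\|_F^2$.

**Assumptions.** We use those of [1].

*(A1) Equivariant adaptation.* A signed permutation $P_{i,b}$ of the head coordinates turns the learned block into $P_{i,b}X_{i,b}$.

*(A2) Independent, uniform orientations.* Given the reference updates, the $P_{i,b}$ are uniform signed permutations, independent over backbones and blocks.

All probabilities are conditional on the reference updates. Fix $i\ne j$, and let $M_b=X_{i,b}X_{j,b}^\top$ be the matrix of row overlaps. Since the matrices $P_{i,b}^\top P_{j,b}$ are independent and uniform, the cosine of $\tau_i$ and $\tau_j$ is

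$$
C=\sum_b\sum_{a=1}^{d_b}s_{b,a}\,M_b(a,\pi_b(a)), \tag{4}
$$

with independent uniform permutations $\pi_b$ and independent fair signs $s_{b,a}$. Hence

$$
\sigma^2:=\mathbb E C^2=\sum_b\frac{\|M_b\|_F^2}{d_b}\le\sum_b\frac{w_{i,b}w_{j,b}}{d_b}=:\kappa .
$$

### 3.2. The worst-case tail across backbones

For $\mu,\theta>0$, consider the row condition

$$
\max_{b,a,a'}|M_b(a,a')|\le\mu,\qquad \sigma^2\le\theta\mu^2. \tag{R}
$$

By Cauchy–Schwarz, (R) follows from a condition on block energies alone:

$$
\max_b\sqrt{w_{i,b}w_{j,b}}\le\mu,\qquad \kappa\le\theta\mu^2. \tag{E}
$$

Every pair of adapters satisfies both conditions for suitable $\mu$ and $\theta$.

**Theorem 1 (Worst-case tail).** *Assume (A1)–(A2) and (R). For every $x>0$,*

$$
\mathbb P(|C|\ge x\mu)\le K\,H_\theta(x). \tag{5}
$$

*Conversely, for every $\theta,x>0$, there are a block layout, a number $\mu$, and adapters of rank one in every module that satisfy (E) and*

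$$
\mathbb P(|C|\ge x\mu)\ge\tfrac1{13}H_\theta(x). \tag{6}
$$

*Under (R), the following explicit bound also holds:*

$$
\mathbb P(|C|\ge x\mu)\le2e^{-I_\theta(x)}. \tag{7}
$$

*Both upper bounds hold for (4) with arbitrary real square matrices $M_b$.*

*Proof sketch.* Replace each overlap by $\mu$ with probability $M_b(a,a')^2/\mu^2$, and by zero otherwise. This preserves the variance and does not decrease the expectations of suitable test functions. We then bound each point probability of the rounded sum after exponential tilting. Comparison with the tilted law of $Y_\theta$ gives (5). Adapters with one active row per block and two energy levels give (6). Supplementary Secs. A.1–A.6 contain the full proof. ∎

For $x\le1$, the function $H_\theta(x)$ has order $\min\{1,\theta/x^2\}$. Chebyshev's inequality therefore has the right order up to the size of one overlap. For large $x$, the decay is of Poisson type.

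Inequality (7) is the Chernoff bound of $Y_\theta$. At integers $k\ge\sqrt\theta$, the proof shows that (5) improves on it by a factor of order $\min\{k/\sqrt\theta,\sqrt k\}$.

The constant $K$ cannot be one. For a single block equal to $\mu$ times the $d\times d$ identity, $\theta=1$ and $\mathbb P(|C|\ge d\mu)=2^{1-d}/d!\sim e\,T_1(d)$.

### 3.3. Orientations of the residual stream

The rank-one adapters in (6) have $\mathbb E C^2=\kappa$, so a smaller bound in terms of energies needs more symmetry. Suppose all adapted modules read a residual stream of width $m\ge2$.

*(A3) Residual orientations.* The learned blocks are $P_{i,b}X_{i,b}Q_i^\top$. The $Q_i$ are uniform $m\times m$ permutation matrices, independent of each other and of the head orientations.

One $Q_i$ acts on all blocks, so their contributions are now dependent. Supplementary Sec. A.8 derives (A3) from invariant pretraining and independent LoRA initializations.

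Put $u_{i,b}=\|X_{i,b}\mathbf 1\|_2^2/m$. Call an adapter *centered* if each of its rows sums to zero. Subtracting row means commutes with all orientations, so a verifier can center its own reference.

**Theorem 2 (Gain from model width).** *Assume (A1)–(A3), (E), and $\kappa>0$. Then $\mathbb E C=0$ and*

$$
\mathbb E C^2=\sum_b\frac1{d_b}\Bigl[u_{i,b}u_{j,b}+\frac{(w_{i,b}-u_{i,b})(w_{j,b}-u_{j,b})}{m-1}\Bigr]=:q\kappa. \tag{8}
$$

*Moreover,*

$$
\mathbb P(|C|\ge x\mu)\le
\begin{cases}
\min\{1,\,q\theta/x^2\},&0<x<\sqrt\theta,\\
K\,q\,H_\theta(x),&x\ge\sqrt\theta.
\end{cases} \tag{9}
$$

*If either adapter is centered, then $q\le1/(m-1)$. For every $m,\theta,x$, some rank-one pair with a centered member attains (9), with $q$ replaced by $1/(m-1)$, up to an absolute factor.*

*Proof sketch.* Condition on the residual orientations and apply Theorem 1. For $x\ge\sqrt\theta$, multiplying the variance by $\rho\le1$ multiplies $H_\theta(x)$ by at most $K\rho$. Averaging gives the factor $q$. Supplementary Sec. A.7 gives the details. ∎

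## 4. Applications

### 4.1. Superposition and reuse detection

Add $n$ adapters from distinct foreign backbones to $\tau_i$, all with the same norm as $\tau_i$. The projection of the sum onto $\tau_i$ is $(1+\eta)\tau_i$, where $\eta$ is the sum of the $n$ cosines. The same $\eta$ is the relative error of the inner-product detection score in [1] before compression.

Under (A1)–(A2), condition on the orientations of backbone $i$. Then $\eta$ has the form (4), with blocks indexed by $(j,b)$. If each pair satisfies (R), Theorem 1 gives

$$
\mathbb P(|\eta|\ge x\mu)\le K\,H_{n\theta}(x).
$$

### 4.2. Source-backbone identification

The variance $\sigma^2$ and the largest absolute overlap $\mu$ are invariant under head orientations. Both can be computed from the observed weights. For $\sigma>0$ and $\theta=\sigma^2/\mu^2$, (7) shows that

$$
\min\{1,\,2e^{-I_\theta(|C|/\mu)}\}
$$

is a valid $p$-value for (A1)–(A2). It requires no sampled permutations or calibration adapters.

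## 5. Numerical Illustration

We evaluate the bounds for the example in [1], with 288 equal-energy blocks of width 64 and $\kappa=1/18432$. No adapters were trained for this paper.

| Bound on $\mathbb P(\lvert C\rvert\ge\epsilon)$, to two digits | $\epsilon=0.05$ | $\epsilon=0.1$ |
|---|---|---|
| (1), from [1] | $2.2\times10^{-2}$ | $5.4\times10^{-3}$ |
| (7), energies only ($\mu=1/288$) | $1.4\times10^{-7}$ | $1.1\times10^{-21}$ |
| (7), equal row norms ($\mu=1/18432$) | $2.0\times10^{-10}$ | $2.0\times10^{-40}$ |

With $m=768$ and one centered adapter, Theorem 2 lowers the root-mean-square bound from $7.4\times10^{-3}$ to $2.7\times10^{-4}$. The measurements in [1] include pairs that share a training seed, for which (A3) can fail. They therefore do not test this prediction.

## 6. Conclusion

The function $H_\theta$ gives the worst-case probability of a chance correlation at every threshold, up to an absolute factor. For centered adapters, residual symmetry reduces the tail beyond $\sqrt\kappa$ by a further factor of order $m$.

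The worst case ranges over block layouts, and a particular pair of adapters can have a smaller tail. Our proof gives a large $K$, so (7) is the bound to use numerically. The results are conditional on the orientation assumptions and concern weights rather than predictions.

## References

[1] K. Kawamoto, K. Watanabe, H. Kera. Backbone-specific LoRA geometry: Orthogonality, superposition, and provenance. arXiv:2611.27201, 2026.

[2] K. Watanabe, H. Kera, K. Kawamoto. LoRA superposition across pretrained models. arXiv:2610.30691, 2026.

[3] E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

[4] S. Zhu, A. Ahmed, R. Kuditipudi, P. Liang. Independence tests for language models. arXiv:2502.12292, 2025.

[5] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

[6] M. Albert. Concentration inequalities for randomly permuted sums. arXiv:1805.03579, 2018.

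[7] B. Polaczyk. Concentration bounds for sampling without replacement and Hoeffding statistics. arXiv:2301.03096, 2023.

[8] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557, 2026.

[9] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.* 32, 2004.

[10] V. Bentkus, N. Kalosha, M. van Zuijlen. On domination of tail probabilities of (super)martingales: Explicit bounds. *Lith. Math. J.* 46, 2006.

[11] M. L. Eaton. A probability inequality for linear combinations of bounded random variables. *Ann. Statist.* 2, 1974.

[12] I. Pinelis. Optimal tail comparison based on comparison of moments. *Progr. Probab.* 43, 1998.

[13] M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31, 1995.

[14] L. M. Bregman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* 14, 1973.

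[15] L. H. Y. Chen, X. Fang. On the error bound in a combinatorial central limit theorem. *Bernoulli* 21, 2015.

[16] M. Madiman, J. Melbourne, C. Roberto. Bernoulli sums and Rényi entropy inequalities. *Bernoulli* 29, 2023. Numbering follows arXiv:2103.00896.

[17] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[18] O. J. Heilmann, E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.

# Supplementary Material

## A. Proofs and Supplementary Analysis

Besides textbook facts, we use three published results.

**(B)** [14]. A square $0$–$1$ matrix with positive row sums $r_a$ has permanent at most $\prod_a(r_a!)^{1/r_a}$. By AM–GM, the permanent is at most $\prod_a(r_a+1)/2$. This last bound also allows zero rows.

**(CF)** [15, Theorem 1.1]. Let $(Z_{aa'})$ be a $d\times d$ array of independent bounded variables, $d\ge2$, whose means sum to zero in every row and column. Let $Z=\sum_aZ_{a\pi(a)}$ for an independent uniform permutation $\pi$. Then $\operatorname{Var}Z\ge d^{-1}\sum\mathbb EZ_{aa'}^2$. If $\operatorname{Var}Z=1$, the Kolmogorov distance from $Z$ to the standard normal law is at most $451d^{-1}\sum\mathbb E|Z_{aa'}|^3$.

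**(MMR)** [16, Theorem 4.9]. For integer-valued $Z$, put $\Delta(Z)=(\max_n\mathbb P(Z=n))^{-2}-1$. Independent integer-valued variables satisfy $\Delta(\sum_bZ_b)\ge\frac1{22}\sum_b\Delta(Z_b)$.

### A.1. Hit counts

Let $p\in[0,1]^{d\times d}$. Mark each position independently with the probability given by $p$. The *hit count* $N(p)$ is the number of marked positions $(a,\pi(a))$, where $\pi$ is an independent uniform permutation. If the entries of $p$ sum to $d\theta$, then $\mathbb EN(p)=\theta$.

A *line* is a row or a column. A *matching* is a set of positions no two of which share a line. Let $r_n(p)$ be the sum, over matchings $\Gamma$ of size $n$, of $p^\Gamma=\prod_{e\in\Gamma}p_e$. With $(d)_n=d(d-1)\cdots(d-n+1)$,

$$
\mathbb E\binom Nn=\frac{r_n(p)}{(d)_n}\qquad(n\le d). \tag{S1}
$$

**Lemma 1.** *A hit count with mean $\theta$ satisfies, for integers $n\ge0$ and real $z\ge1$,*

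$$
\mathbb P(N\ge n)\le\mathbb E\binom Nn\le\frac{\theta^n}{n!},\qquad \operatorname{Var}N\le\theta,\qquad \mathbb Ez^N\le e^{\theta(z-1)}.
$$

The middle bound also follows from the real-rootedness of matching polynomials [18]. We give a direct proof by the mass-shifting argument of Motzkin and Straus [17].

*Proof.* Regard $r_n$ as a polynomial on all nonnegative matrices. If two positive entries share a line, no monomial contains both. Thus $r_n$ is affine when mass moves between them, and we can move all their mass to one entry without decreasing $r_n$.

Repeat until the support is a matching. It has at most $d$ entries, so Maclaurin's inequality gives $r_n(p)\le\binom dn\theta^n$. Now use (S1), noting that the moment vanishes for $n>d$. The case $n=2$ gives the variance bound. The expansion $z^N=\sum_n\binom Nn(z-1)^n$ gives the last bound. ∎

We also need

$$
\max_n\mathbb P(N=n)\le K/\sqrt{\operatorname{Var}N}\qquad(d\ge2). \tag{S2}
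$$

To see this, subtract the row and column averages of $p$ from each mark indicator, and add the overall average. The new variables lie in $[-2,2]$, and their permuted sum is $N-\theta$. After standardization, (CF) bounds the Kolmogorov distance by $902/\sqrt{\operatorname{Var}N}$. Every atom is at most twice this distance.

### A.2. A pointwise Poisson bound

Lemma 1 lacks the factor $e^{-\theta}$ of a Poisson probability. The next lemma recovers it.

**Lemma 2.** *There are absolute constants $K_0,K_1\ge1$ such that every hit count with mean $\theta>0$ satisfies*

$$
\mathbb P(N=n)\le K_1e^{-\theta}\frac{\theta^n}{n!}\qquad\text{for all integers }n\ge K_0\theta.
$$

*Proof.* By Lemma 1, we may assume $\theta>100$. We may also assume $n\le d$, and we take $K_0\ge320$.

Call a line *heavy* if its sum is at least $d/160$. There are $\ell\le320\theta$ heavy lines. Write $p=p^{\rm H}+p^{\rm L}$, where $p^{\rm H}$ retains the entries lying on a heavy line. Put $\delta=1/2000$.

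*Case 1: $n\ge0.95d$.* A vector in $[0,1]^n$ with sum $R$ is a convex combination of $0$–$1$ vectors with at most $\lceil R\rceil$ ones. By multilinearity and (B), an $n\times n$ submatrix of $p$ with row sums $R_a$ has permanent at most

$$
\prod_a\Bigl(\frac{R_a}2+1\Bigr)\le\Bigl(\frac{d\theta}{2n}+1\Bigr)^n\le(0.54\,\theta)^n.
$$

There are $\binom dn^2$ such submatrices, and their permanents sum to $r_n(p)$. The entropy bound gives $\binom dn\le e^{0.2d}\le1.24^n$. By (S1) and $n\ge3\theta$,

$$
\mathbb P(N=n)\le\binom dn\frac{(0.54\,\theta)^n}{n!}\le0.7^n\frac{\theta^n}{n!}\le e^{-\theta}\frac{\theta^n}{n!}.
$$

*Case 2: the entries of $p^{\rm H}$ sum to at least $\delta d\theta$.* At most $\ell$ hits lie on heavy lines. The other hits form a hit count with mean at most $(1-\delta)\theta$. With $y=n/\theta$, Lemma 1 gives

$$
\mathbb P(N=n)\le\frac{((1-\delta)\theta)^{n-\ell}}{(n-\ell)!}
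\le\frac{\theta^n}{n!}\,y^\ell e^{-\delta(n-\ell)}
\le\frac{\theta^n}{n!}\,e^{\theta[320\log y-\delta(y-320)]}.
$$

Choose $K_0$ so that the bracket is at most $-1$ for all $y\ge K_0$.

*Case 3: neither case above holds.* Put $l=\lfloor\theta\rfloor$ and $t=n-l$. For a matching $\Gamma$ of size $t$, delete its rows and columns, and let $N_\Gamma$ be the hit count of the remaining matrix. Counting $t$-subsets of the hits gives

$$
\binom nt\mathbb P(N=n)=\sum_\Gamma\frac{p^\Gamma}{(d)_t}\,\mathbb P(N_\Gamma=l).
$$

By Lemma 1 and $l!\le e\sqrt l\,(l/e)^l$,

$$
\mathbb P(N=n)\le\frac{\theta^n}{n!}\frac{l!}{\theta^l}\max_\Gamma\mathbb P(N_\Gamma=l)
\le e^2\sqrt\theta\,e^{-\theta}\frac{\theta^n}{n!}\max_\Gamma\mathbb P(N_\Gamma=l).
$$

It remains to show $\mathbb P(N_\Gamma=l)\le K/\sqrt\theta$.

The remaining matrix has size $d'=d-t>d/20$. Split $N_\Gamma=N^{\rm H}+N^{\rm L}$ according to $p^{\rm H}$ and $p^{\rm L}$. Then $\mathbb EN^{\rm H}\le\delta d\theta/d'\le\theta/100$. Put $\gamma=\mathbb EN^{\rm L}$.

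If $\gamma\le\theta/2$, the mean and variance of $N_\Gamma$ are at most $0.51\theta$, while $l\ge0.99\theta$. Chebyshev's inequality gives $\mathbb P(N_\Gamma=l)\le3/\theta$.

Suppose $\gamma>\theta/2$. Every line of $p^{\rm L}$ has sum less than $d'/8$. In its remaining submatrix, the entries sharing no line with a given position therefore sum to at least $d'\gamma-d'/4$. Hence

$$
\mathbb E[N^{\rm L}(N^{\rm L}-1)]\ge\frac{d'\gamma\,(d'\gamma-d'/4)}{d'(d'-1)}\ge\gamma^2-\frac\gamma4,
$$

so $\operatorname{Var}N^{\rm L}\ge3\gamma/4\ge3\theta/8$. Lemma 1 gives $\operatorname{Var}N^{\rm H}\le\theta/100$. By the triangle inequality in $L^2$,

$$
\sqrt{\operatorname{Var}N_\Gamma}\ge\bigl(\sqrt{3/8}-0.1\bigr)\sqrt\theta\ge\sqrt\theta/2.
$$

Now apply (S2). ∎

### A.3. Combining blocks and signs

Let $N=\sum_bN_b$ be a sum of independent hit counts with means $\theta_b$, and let $\theta=\sum_b\theta_b>0$. Let $(S_n)$ be an independent simple symmetric random walk starting at zero.

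**Lemma 3.** *For $\lambda\ge0$, put $z=\cosh\lambda$ and $\omega(j)=\mathbb P(S_N=j)\,e^{\lambda j-\theta(z-1)}$. Then*

$$
\sum_j\omega(j)\le1,\qquad \max_j\omega(j)\le\frac K{\sqrt{1+\theta z}}.
$$

*Proof.* Let $\mathbb P_\lambda$ be the law of a walk whose steps equal $\pm1$ with probabilities $e^{\pm\lambda}/(2z)$. Then

$$
\omega(j)=\sum_n\nu(n)\,\mathbb P_\lambda(S_n=j),\qquad \nu(n)=\mathbb P(N=n)\,z^ne^{-\theta(z-1)}. \tag{S3}
$$

The measure $\nu$ is the convolution of the corresponding measures $\nu_b$. Each $\nu_b$ has mass at most one by Lemma 1, which proves the first claim.

Fix an absolute $z_0\ge8K_1^2$ such that $z-1-K_0\log z\ge z/2$ for all $z\ge z_0$.

*Suppose $z\le z_0$.* The step probabilities are bounded away from zero and one, so (MMR) gives $\mathbb P_\lambda(S_n=j)\le K/\sqrt{n+1}$. An increasing and a decreasing function of $N$ have nonpositive covariance. Therefore

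$$
\omega(j)\le Ke^{-\theta(z-1)}\,\mathbb Ez^N\;\mathbb E(N+1)^{-1/2}\le K\,\mathbb E(N+1)^{-1/2}.
$$

Since $\operatorname{Var}N\le\theta$, we have $\mathbb P(N\le\theta/2)\le4/\theta$. The last expectation is thus at most $\min\{1,\sqrt{2/\theta}+4/\theta\}$, which suffices.

*Suppose $z>z_0$.* Every atom of a Poisson law with mean $y$ is at most $(1+2y)^{-1/2}$. For $y<1$, this holds because the largest atom is $e^{-y}$. For $y\ge1$, Stirling's bound gives the stronger estimate $(2\pi\lfloor y\rfloor)^{-1/2}$.

Put $y=\theta_bz$. We claim that

$$
(\max_n\nu_b(n))^{-2}\ge1+\frac{y}{2K_1^2}. \tag{S4}
$$

If $\theta_b\le1/4$, Lemma 1 gives $\nu_b(n)\le e^{\theta_b}e^{-y}y^n/n!$. The left side of (S4) is then at least $(1-2\theta_b)(1+2y)\ge1+y/2$, because $z\ge4$.

If $\theta_b>1/4$, Lemma 2 gives $\nu_b(n)\le K_1/\sqrt y$ for $n\ge K_0\theta_b$. For smaller $n$,

$$
\nu_b(n)\le z^{K_0\theta_b}e^{-\theta_b(z-1)}\le e^{-y/2}\le y^{-1/2}.
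$$

The left side of (S4) is therefore at least $y/K_1^2$. Since $y\ge2K_1^2$, the claim follows.

Complete each $\nu_b$ to a probability law by spreading its missing mass over enough negative integers to preserve (S4). This can only increase the convolution. By (MMR), $\max_n\nu(n)\le K/\sqrt{1+\theta z}$.

Finally, the biased walk visits any site at most $1/\tanh\lambda\le2$ times in expectation. Substitution in (S3) proves the second claim. ∎

### A.4. Rounding the overlaps

Write $y_+=\max\{y,0\}$ and $g_\alpha(y)=\alpha y_+^2+y_+^4$. The function $y_+^2$ alone does not satisfy the next lemma, but adding the quartic term repairs it.

**Lemma 4.** *Let $\alpha\in\{0,1\}$ and $0\le x\le1$. Let $s$ be a fair sign and $\xi$ an independent Bernoulli variable with mean $x^2$. For every real $y$,*

$$
\mathbb Eg_\alpha(y+sx)\le\mathbb Eg_\alpha(y+s\xi).
$$

*Proof.* Assume $x>0$, write $g=g_\alpha$, and put $D(x)=[\mathbb Eg(y+sx)-g(y)]/x^2$. We must show $D(x)\le D(1)$.

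For $y\le0$, the function $D(x)=\frac12(1+y/x)_+^2\,(\alpha+(x+y)_+^2)$ is nondecreasing.

For $y>0$, the identity $g(t)=\alpha t^2+t^4-g(-t)$ gives

$$
D(x)=\alpha+6y^2+x^2-\frac{g(x-y)}{2x^2}.
$$

It suffices to show $g(1-y)-g(x-y)/x^2\le2(1-x^2)$. The quadratic part contributes at most

$$
(1-y)_+^2-(x-y)_+^2=\int_x^12(t-y)_+\,dt\le1-x^2.
$$

For the quartic part, put $\beta=(1-y/t)_+\in[0,1]$. The derivative of $(t-y)_+^4/t^2$ is $t(4\beta^3-2\beta^4)\le2t$. This part also contributes at most $1-x^2$. ∎

### A.5. The comparison law

For an integer $k\ge1$ and $\theta>0$, set

$$
\lambda=\operatorname{arsinh}(k/\theta),\qquad v=\theta\cosh\lambda=\sqrt{\theta^2+k^2},\qquad h=\lceil1/\lambda\rceil. \tag{S5}
$$

Then $I_\theta(k)=\lambda k-\theta(\cosh\lambda-1)$.

**Lemma 5.** *For $k\ge1$ and $0<\rho\le1$:*

(a) $T_\theta(1)\ge0.43\min\{1,\theta\}$.

(b) $T_\theta(k)\le(\theta/k)\,T_\theta(k-1)$.

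(c) $\rho^kT_\theta(k)\le T_{\rho\theta}(k)\le4\rho\,(1+\theta/k^2)\,T_\theta(k)$.

(d) $T_\theta(k)\ge c\,e^{-I_\theta(k)}\min\{1,h/\sqrt v\}$.

*Proof.* (a) The variable $Y_\theta$ is odd with probability $(1-e^{-2\theta})/2\ge0.43\min\{1,\theta\}$.

(b) Put $p_j=\mathbb P(Y_\theta=j)$. Differentiating the generating function $\exp(\frac\theta2(w+w^{-1}-2))$ in $w$ gives $jp_j=\frac\theta2(p_{j-1}-p_{j+1})$. Thus $p_j\le\frac\theta{2k}p_{j-1}$ for $j\ge k$. Sum over these $j$.

(c) The law of $Y_\theta$ is symmetric and log-concave, so $p_{k+1}\le p_k$. Differentiating the generating function in $\theta$ gives

$$
\theta\,\partial_\theta T_\theta(k)=\theta(p_{k-1}-p_k)\le2kp_k\le kT_\theta(k).
$$

Hence $T_\theta(k)/\theta^k$ is nonincreasing, which proves the first inequality.

For the second, put $n=\lfloor1/\rho\rfloor\ge1/(2\rho)$ and $t=T_{\rho\theta}(k)$. Write $Y_\theta$ as a sum of $n$ independent copies of $Y_{\rho\theta}$ and an independent symmetric remainder. Lévy's inequality for the largest summand gives

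$$
2T_\theta(k)\ge1-(1-t)^n\ge\frac{nt}{1+nt}.
$$

Chebyshev's inequality gives $nt\le\theta/k^2$, and the claim follows.

(d) Let $\widetilde Y$ be the difference of independent Poisson variables with means $(v+k)/2$ and $(v-k)/2$. For integers $0\le l<h$,

$$
p_{k+l}=e^{-I_\theta(k)-\lambda l}\,\mathbb P(\widetilde Y=k+l)\ge e^{-I_\theta(k)-1}\,\mathbb P(\widetilde Y=k+l). \tag{S6}
$$

The characteristic function of $\widetilde Y-k$ is $\exp(v(\cos u-1)+\mathrm ik(\sin u-u))$. At $u=t/\sqrt v\in[-\pi,\pi]$, its modulus is at most $e^{-2t^2/\pi^2}$. Its phase is at most $|t|^3/(6\sqrt v)$ in absolute value, because $k\le v$. Fourier inversion and dominated convergence give

$$
\sqrt v\,\mathbb P(\widetilde Y=k+l)-(2\pi)^{-1/2}e^{-l^2/(2v)}\to0\qquad(v\to\infty),
$$

uniformly in $k$ and $l$. For $v$ above an absolute constant $v_0$, we therefore have $\mathbb P(\widetilde Y=k+l)\ge0.2/\sqrt v$ whenever $0\le l\le\sqrt v$. Summing (S6) proves (d) in this range.

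For $v\le v_0$, use only $l=0$ and the bound $\mathbb P(\widetilde Y=k)\ge e^{-v}((v+k)/2)^k/k!\ge e^{-v_0}$. ∎

### A.6. Proof of Theorem 1

**Upper bounds.** Put $W=C/\mu$, a symmetric variable. Let $N_b$ be independent hit counts with marking probabilities $M_b(a,a')^2/\mu^2$. Their means sum to $\sigma^2/\mu^2\le\theta$.

Condition on the permutations and apply Lemma 4 to one summand of (4) at a time. With $N=\sum_bN_b$, this gives

$$
\mathbb Eg_\alpha(W-t)\le\mathbb Eg_\alpha(S_N-t)\qquad(t\in\mathbb R). \tag{S7}
$$

Likewise, $\cosh(\lambda y)\le1+y^2(\cosh\lambda-1)$ for $|y|\le1$ gives $\mathbb Ee^{\lambda W}\le\mathbb Ee^{\lambda S_N}$. Add $1\times1$ blocks to $N$ until its mean is exactly $\theta$. By Jensen's inequality, both comparisons remain valid.

Lemma 3 now gives $\mathbb Ee^{\lambda W}\le e^{\theta(\cosh\lambda-1)}$. Markov's inequality with $\lambda=\operatorname{arsinh}(x/\theta)$ proves (7).

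For (5), write $x=k-1+f$ and take $\lambda,v,h$ from (S5). Define

$$
R=h^{-4}\,\mathbb E(S_N-k+h)_+^4=e^{-I_\theta(k)}\sum_{l\ge1}\omega(k-h+l)\,\psi(l),
$$

where $\psi(l)=(l/h)^4e^{-\lambda(l-h)}$. For $l\le h$, we have $\psi(l)\le e$, since $\lambda(h-1)<1$. For $l>h$, we have $\psi(l)\le(l/h)^4e^{1-l/h}$, since $\lambda\ge1/h$. Thus $\max\psi\le K$ and $\sum_l\psi(l)\le Kh$. The two bounds of Lemma 3, followed by Lemma 5(d), give

$$
R\le Ke^{-I_\theta(k)}\min\{1,h/\sqrt v\}\le K\,T_\theta(k).
$$

If $h\ge2$, then (S7) with $\alpha=0$ gives

$$
\mathbb P(W\ge x)\le(h-1)^{-4}\,\mathbb E(W-k+h)_+^4\le16R.
$$

If $h=1$, use $\alpha=1$ and the fact that $g_1\le2g_0$ on the integers:

$$
\mathbb P(W\ge x)\le f^{-2}\,\mathbb Eg_1(S_N-k+1)\le2R/f^2.
$$

In both cases, $\mathbb P(|W|\ge x)\le KT_\theta(k)/f^2$. For $k\ge2$, the same bound at the integer threshold $k-1$ gives $\mathbb P(|W|\ge x)\le KT_\theta(k-1)$. For $k=1$, this last inequality is trivial. This proves (5).

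**Lower bound.** Put $\theta_1=\theta(1-1/k)$ and $\theta_2=\theta/(kf^2)$, so that $\theta_1+f^2\theta_2=\theta$. For large $d$, let

$$
L_1=\lfloor d\theta_1\rfloor,\qquad L_2=\lfloor d\theta_2\rfloor,\qquad \mu=1/(L_1+fL_2).
$$

Take $L_1$ blocks of energy $w_b=\mu$ and $L_2$ blocks of energy $w_b=f\mu$, all with $d$ rows. For a unit vector $\zeta$, set

$$
X_{i,b}=X_{j,b}=\sqrt{w_b}\,e_1\zeta^\top. \tag{S8}
$$

The energies sum to one, (E) holds, and any module assembled from these blocks has rank one.

Block $b$ contributes $\pm w_b$ with probability $1/(2d)$ each, and zero otherwise. Hence $C/\mu=Z_1+fZ_2$, where $Z_1,Z_2$ are independent, symmetric, and integer-valued. As $d\to\infty$, they converge in law to $Y_{\theta_1}$ and $Y_{\theta_2}$. Therefore

$$
\liminf_{d\to\infty}\mathbb P(|C|\ge x\mu)\ge\tfrac12\,T_{\theta_1}(k-1)\,T_{\theta_2}(1).
$$

For $k\ge2$, Lemma 5(c) and $(1-1/k)^{k-1}\ge e^{-1}$ give $T_{\theta_1}(k-1)\ge e^{-1}T_\theta(k-1)$. For $k=1$, this is trivial. By Lemma 5(a) and (b), the lower limit is at least

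$$
\frac{0.43}{2e}\,T_\theta(k-1)\min\Bigl\{1,\frac\theta{kf^2}\Bigr\}\ge\frac{0.43}{2e}\,H_\theta(x).
$$

Since $0.43/(2e)>1/13$, a sufficiently large $d$ gives (6). ∎

### A.7. Proof of Theorem 2

**Moments.** The matrix $Q=Q_i^\top Q_j$ is a uniform permutation matrix. Given $Q$, representation (4) holds with $M_b=X_{i,b}QX_{j,b}^\top$. In particular, $\mathbb EC=0$.

Let $J=\mathbf 1\mathbf 1^\top/m$. For $y\in\mathbb R^m$, the matrix $\mathbb E[Qyy^\top Q^\top]$ commutes with all permutations, so it is a combination of $J$ and $I-J$. Its trace and its quadratic form at $\mathbf 1$ determine the coefficients. This gives the classical identity

$$
\mathbb E[Qyy^\top Q^\top]=\|Jy\|_2^2\,J+\frac{\|(I-J)y\|_2^2}{m-1}\,(I-J).
$$

Summing over the rows of both blocks shows that $\mathbb E\|M_b\|_F^2$ equals the bracket in (8). If either adapter is centered, that bracket is at most $w_{i,b}w_{j,b}/(m-1)$.

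**Upper bound.** Chebyshev's inequality gives $\mathbb P(|C|\ge x\mu)\le q\theta/x^2$ for every $x$. This proves the first line of (9). It also proves the second line when $\sqrt\theta\le x\le1$, because then $H_\theta(x)\ge0.43\,\theta/x^2$ by Lemma 5(a).

Now let $x>1$ and $x\ge\sqrt\theta$. Write $\mathbb E[C^2\mid Q]=\rho\kappa$, so that $0\le\rho\le1$ and $\mathbb E\rho=q$. If $\rho=0$, then $C=0$. Otherwise, (R) holds conditionally with $\rho\theta$ in place of $\theta$.

Both integers $\lceil x\rceil-1$ and $\lceil x\rceil$ are at least $x/2\ge\sqrt\theta/2$. Theorem 1 and Lemma 5(c) therefore give

$$
\mathbb P(|C|\ge x\mu\mid Q)\le KH_{\rho\theta}(x)\le20K\rho\,H_\theta(x).
$$

Taking expectations proves (9).

**Lower bound.** In (S8), use unit vectors $\zeta_i$ and $\zeta_j$ for the two adapters. The cosine becomes $(\zeta_i^\top Q\zeta_j)\,C_0$, where $C_0$ is the cosine constructed in Sec. A.6 and is independent of $Q$.

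For $x\ge\sqrt\theta$, let both vectors be the normalization of $e_1-\mathbf 1/m$. The first factor equals one with probability at least $1/m$. By (6), the tail is at least $H_\theta(x)/(13m)$.

For $x<\sqrt\theta$, let $n\ge2$ be the largest even integer not exceeding $\min\{m,2\theta/x^2\}$. Let $\zeta_i$ have $n/2$ entries equal to $n^{-1/2}$ and $n/2$ entries equal to $-n^{-1/2}$. Take $\zeta_j=e_1$. The first factor has modulus $n^{-1/2}$ with probability $n/m$. Construct $C_0$ for the threshold $y=x\sqrt n\le\sqrt{2\theta}$. Then

$$
\mathbb P(|C|\ge x\mu)\ge\frac n{13m}H_\theta(y)\ge\frac{H_\theta(y)}{26}\min\Bigl\{1,\frac\theta{(m-1)x^2}\Bigr\}.
$$

It remains to bound $H_\theta(y)$ below by an absolute constant. If $y\le1$, Lemma 5(a) gives $H_\theta(y)\ge0.2$. If $y>1$, then $\theta>1/2$ and $H_\theta(y)\ge\mathbb P(|Y_\theta|\ge\sqrt{2\theta})$. This probability is bounded away from zero on compact subsets of $[1/2,\infty)$, and it has a positive limit by the central limit theorem. ∎

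### A.8. From invariant training to residual orientations

Let $Q$ permute the residual coordinates. Apply $Q$ to the embeddings and to all matrices and biases that write to the stream. Multiply every matrix that reads the stream by $Q^\top$ on the right, and permute the normalization gains and biases. The network function is unchanged.

For an update $BA$, the corresponding action is $(B,A)\mapsto(B,AQ^\top)$. It permutes gradients and AdamW moments in the same way. By induction over steps, it commutes with training, provided hyperparameters are shared across coordinates and any residual dropout masks are permuted too. It also commutes with the head action, whose equivariance is proved in [1, Sec. A.1].

Suppose the backbones are independent and their laws are invariant under both actions. Invariant initialization and equivariant pretraining suffice for this. Let $B_0=0$. Let each $A_0$, and each residual dropout mask if any, have i.i.d. entries drawn independently of everything else.

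The two learned adapters are then independent, and each has an invariant law. Applying further independent uniform orientations leaves their joint law unchanged. Thus (A1)–(A3) hold in distribution. The argument does not cover backbones that share $A_0$, because the residual action moves $A_0$.
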